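\documentclass[10pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\n}{\bm{n}}
\newcommand{\K}{{\bf K}}
\newcommand{\M}{{\bf M}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\po}{\mathrm{po}}
\newcommand{\PD}{\mathtt{PD}}
\newcommand{\PYP}{\mathtt{PYP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title[Inference for hierarchical Pitman-Yor models]{Likelihood inference for hierarchical Pitman-Yor species sampling models}
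\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider samples from $d$ populations linked by a hierarchical Pitman-Yor process with positive discounts on a fixed finite tree. The species are observed, but the latent tables are not. We show that one infinite sample determines the tree and the discounts, up to merging levels that do not branch, and determines no concentration parameter. Our main result concerns a correctly specified model with $d\geq2$, a tree that branches at every inner vertex, a compact parameter set, and polynomially comparable sample sizes. We prove that its likelihood factorizes asymptotically, uniformly in the parameters, into an explicit Gaussian function of the cumulative discounts and a limiting function of the concentrations. This gives efficient estimators, the optimal rate at every vertex, and a Bernstein-von Mises theorem. When the samples contain comparable numbers of species, we also obtain an explicit predictor of the number of unseen species, with Gaussian credible intervals whose coverage under the model is asymptotically exact.
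\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Hierarchical Pitman-Yor Processes}

For a {\em discount} $\alpha\in(0,1)$, a {\em concentration} $\theta>-\alpha$ and a distribution $\Xi$, the Pitman-Yor process $\PYP(\alpha,\theta,\Xi)$ is the law of $\sum_k P_k\delta_{Y_k}$. Here $(P_k)$ has the Poisson-Dirichlet distribution $\PD(\alpha,\theta)$ and is independent of the iid sequence $(Y_k)$ with law $\Xi$ \cite{PY97,Pit06}.

Let $V$ be a finite tree with root $0$ and leaves $[d]=\{1,\ldots,d\}$. Write $v^-$ for the parent of $v$, $w\preceq v$ if $w$ is $v$ or an ancestor of $v$, and $i\wedge j$ for the last common ancestor of $i$ and $j$. Vertices that are not leaves are called {\em inner}. Given a diffuse distribution $\nu$, the {\em hierarchical Pitman-Yor process} \cite{Teh06} is defined by
\begin{equation}\label{model}
\Xi_0\sim\PYP(\alpha_0,\theta_0,\nu),\qquad \Xi_v\mid\Xi_{v^-}\sim\PYP(\alpha_v,\theta_v,\Xi_{v^-}),
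\end{equation}
with different branches conditionally independent. Throughout, $\alpha_v\in(0,1)$ and $\theta_v>-\alpha_v$. We use the {\em cumulative discounts}
\[
\gamma_v=\prod_{w\preceq v}\alpha_w
\]
as parameters, and denote the law of the model by $P_{\gamma,\theta}$. The {\em two-level model} has $d$ leaves attached to the root, with parameters $(\alpha,\theta_0)$ at the root and $(\beta,\theta)$ at every leaf.

Draw $N_i$ observations from $\Xi_i$ for each $i\in[d]$, and let $N=\sum_iN_i$. The sample contains $\K_N$ distinct values, or {\em species}. Each species has a vector of frequencies in the $d$ populations, and we call these vectors $\n_1,\ldots,\n_{\K_N}$. The point measure $\M_N=\sum_k\delta_{\n_k}$ is a sufficient statistic. Its probability under $P_{\gamma,\theta}$ is the likelihood $L_N(\gamma,\theta)$.

The distribution theory of such samples was developed in \cite{CLOP19,BCR20}. Favaro, Feng and Paguyo \cite{FFP25} proved Gaussian fluctuations, large deviations and a law of the iterated logarithm for $\K_N$ in the two-level model; see \cite{FP26,Yao26} for later limit theorems. They also found a ratio that converges to $\alpha$. This ratio depends on the {\em tables} of the Chinese restaurant franchise, which are not observed. In \cite[Section 7]{FFP25} they raise two statistical problems: to estimate the parameters, and to approximate the Bayesian predictor of the number of unseen species. That predictor is usually computed by simulating the tables \cite{CLP17,CLOP19}.

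\subsection{Inference for a Single Population}

Both problems are well understood without a hierarchy. Koriyama, Matsuda and Komaki \cite{KMK22} showed that the maximum likelihood estimator of the discount is asymptotically mixed normal, while the concentration cannot be estimated consistently. Franssen and van der Vaart \cite{FV22} and Balocchi, Favaro and Naulet \cite{BFN26} studied the estimator and the posterior for a fixed power-law population; see also \cite{ABF26}. For prediction under power laws, see \cite{FN23,Eri26}.

The likelihood results above start from the Ewens-Pitman product formula. In a hierarchy, $L_N$ is instead a sum over all seating arrangements at all levels, and the concentrations tie the species together. To our knowledge, no limit theorem for this likelihood, its maximizer or the posterior of the parameters has been available when $d\geq2$.

\subsection{Main Results}\label{Sec:Main}

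We first define a surrogate for $L_N$ that involves neither tables nor concentrations. Extend $z\in[0,\infty)^d$ from the leaves to the inner vertices, and define $\Psi_\gamma$, by
\[
z_v=\Big(\sum_{w:\,w^-=v}z_w^{1/\gamma_v}\Big)^{\gamma_v},\qquad \Psi_\gamma(z)=z_0 .
\]
For $\phi=(\gamma,a)$ with $a\in\R^d$, put $z_i=e^{a_i}$ and $\psi(\phi)=\Psi_\gamma(z)$. Define $\lambda_\phi(\n)$, for nonzero vectors $\n$ of nonnegative integers, by the power series
\begin{equation}\label{gf}
\Psi_\gamma\big(z_1(1-q_1)^{\gamma_1},\ldots,z_d(1-q_d)^{\gamma_d}\big)=\psi(\phi)-\sum_{\n\neq0}\lambda_\phi(\n)\,q_1^{n_1}\cdots q_d^{n_d}.
\end{equation}
These numbers are positive and sum to $\psi(\phi)$. A Poisson process with intensity $\lambda_\phi$ has log-likelihood and Fisher information
\[
\ell_N(\phi)=\sum_{k=1}^{\K_N}\log\lambda_\phi(\n_k)-\psi(\phi),\qquad
I(\phi)=\sum_{\n\neq0}\frac{\nabla\lambda_\phi(\n)\nabla\lambda_\phi(\n)^\top}{\lambda_\phi(\n)} .
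\]
Write $A[h]=h^\top Ah$. The information for $\gamma$ when $a$ is unknown is $J(\phi)[h]=\min_{b\in\R^d}I(\phi)[(h,b)]$.

We make three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The tree is fixed, $d\geq2$, and every inner vertex has at least two children.
\item The parameters range over a compact set $G\times\Theta$ of admissible values, with $G$ convex. The data have law $P_{\gamma^*,\theta^*}$, where $\theta^*\in\Theta$ and $\gamma^*$ is an interior point of $G$ in its linear span $H$.
\item $N\to\infty$, and $N_i\geq N^{c_0}$ for some $c_0>0$ and all $i$.
\end{enumerate}
If $H=\R^V$, every vertex has its own discount. Models with one discount per level correspond to proper subspaces. We regard $I$ and $J$ as forms on $H\times\R^d$ and $H$. Let $\hat\phi=(\hat\gamma,\hat a)$ maximize $\ell_N$ over $G\times[0,\log N]^d$, and put $\hat I=I(\hat\phi)$ and $\hat J=J(\hat\phi)$.

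Our main result, Theorem \ref{Main}, states that under (A1)--(A3), uniformly on $G\times\Theta$,
\begin{equation}\label{factor}
\frac{L_N(\gamma,\theta)}{L_N(\hat\gamma,0)}=\big(L_\infty(\theta)+o_P(1)\big)\exp\Big(-\tfrac12\hat J[\gamma-\hat\gamma]\Big)+o_P\big(e^{-N^c}\big),
\end{equation}
where $c>0$ and $L_\infty$ is a positive continuous random function. To describe the size of $\hat J$, put $m_i=N_i^{\gamma_i^*}$ for a leaf $i$. For an inner vertex $v$, take the largest $m_i$ in the subtree of each child of $v$, and let $m_v$ be the {\em second largest} of these numbers, counted with multiplicity. Our other results are:
\begin{itemize}[leftmargin=0.5cm]
\item for arbitrary finite trees, the infinite partitions induced by two models have equivalent laws if the matrices $(\gamma_{i\wedge j})$ agree, and singular laws otherwise (Theorem \ref{Dichotomy});
\item under (A1)--(A3), the information $J[h]$ has the order $\sum_vm_vh_v^2$, however unequal the $m_v$ are (Theorem \ref{Info});
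\item under (A1)--(A3), $\hat\gamma$ and the maximum likelihood estimator are efficient, a Bernstein-von Mises theorem holds, and the posterior finds the tree (Theorem \ref{Estimation});
\item as a special case, in the two-level model with $d\geq2$ and proportional sample sizes, both $\alpha$ and $\beta$ are estimated at rate $N^{-\alpha\beta/2}$ (Corollary \ref{TwoLevel});
\item if (A1)--(A3) hold and the $m_i$ have a common order $m$, the number of unseen species has Gaussian credible intervals with exact asymptotic coverage, for extrapolation factors from a constant up to $e^{o(\sqrt m)}$ (Theorem \ref{Unseen}).
\end{itemize}

Several ingredients are known. The change of measure that removes the concentrations is from \cite{PY97}, and the merging of consecutive stable levels is Pitman's coagulation identity \cite{Pit99}. Catalano and Del Sole \cite{CD25} represented two-level hierarchies as completely random vectors, computed the stable Laplace exponent, and extended to this setting the latent variables of \cite{JLP09}. Propositions \ref{Rep} and \ref{Lik} adapt these ideas to trees. The function $\Psi_\gamma$ is the nested logistic dependence function of extreme value theory \cite{Taw90}. The new steps are the bounds on the information of the observed frequencies, and the proof that the change of measure is uniformly flat near the maximum of the likelihood.

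\subsection{Outline}

Section \ref{Sec:Prelims} contains the Poisson representation, and Section \ref{Sec:Tree} determines what an infinite sample reveals. Section \ref{Sec:Info} studies the Fisher information. We prove \eqref{factor} in Section \ref{Sec:Factor}, and apply it to estimation and prediction in Sections \ref{Sec:Est} and \ref{Sec:Unseen}. Section \ref{Sec:Final} discusses what remains open.

\section{Preliminaries}\label{Sec:Prelims}

\subsection{Notation and Definitions}

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the sample sizes and are uniform over $G\times\Theta$. We write $x\asymp y$ if $cy\leq x\leq Cy$, and $x\lesssim y$ if $x\leq C_\delta N^\delta y$ for every $\delta>0$. Put $|\n|=\sum_in_i$, $\po(n;y)=e^{-y}y^n/n!$ and $Q_\gamma=P_{\gamma,0}$. In a fixed basis, $A^{1/2}$ is the upper triangular Cholesky factor, so that $A[h]=|A^{1/2}h|^2$. We say that $Z_N\xrightarrow{D}Z$ {\em given $T$} if $\E[g(Z_N)\mid T]\to\E g(Z)$ in probability for every bounded continuous $g$.

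The coordinates of $\phi$ are indexed by $r$. We set $m_r=m_v$ for the coordinate $\gamma_v$ and $m_r=m_i$ for the coordinate $a_i$. Finally,
\[
\|h\|^2=\sum_rm_rh_r^2,\qquad \Bc=G\times[0,\log N]^d,\qquad \Bc_R=\{\phi\in\Bc:\max_i|a_i-\log m_i|\leq R\}.
\]
Constants in statements about $\Bc_R$ may depend on $R$.

\subsection{Auxiliary Results}

Call $S$ {\em $\alpha$-stable} if $\E e^{-tS}=e^{-t^\alpha}$. Then $\E S^{-\theta}=\Gamma(1+\theta/\alpha)/\Gamma(1+\theta)$ for all $\theta>-\alpha$. We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $S$ be the value at time one of an $\alpha$-stable subordinator. After reweighting by $S^{-\theta}/\E S^{-\theta}$, its ranked jumps on $[0,1]$, divided by $S$, have law $\PD(\alpha,\theta)$ \cite{PY97}.
\item If $\Phi$ is uniform on $(0,\pi)$ and $E$ is an independent standard exponential variable, then $(A_\alpha(\Phi)/E)^{(1-\alpha)/\alpha}$ is $\alpha$-stable \cite{Kan75}, where
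\[
A_\alpha(x)=(\sin\alpha x)^{\alpha/(1-\alpha)}\sin((1-\alpha)x)\,(\sin x)^{-1/(1-\alpha)} .
\]
For $\alpha$ in a compact subset of $(0,1)$, it follows that $A_\alpha\geq c$, that $\log A_\alpha(x)$ and each of its $\alpha$-derivatives are $O(1+\log(x/\sin x))$, and that the stable density is at least $cs^{-C}$ on $[1,\infty)$.
\item The binomial law with parameters $(n,p)$ is within $p$ of the Poisson law with mean $np$ in total variation \cite{BH84}.
\item (Bernstein's inequality.) If $X$ is the sum of a $[0,1]$-valued function over a Poisson process, then $P(|X-\E X|\geq x)\leq2\exp(-x^2/(2\E X+2x))$.
\end{enumerate}

\subsection{Poisson Representation}

Define a measure $\rho_\gamma$ on $(0,\infty)^V$ as follows. Give $s_0$ the measure $\alpha_0s_0^{-1-\alpha_0}ds_0/\Gamma(1-\alpha_0)$, and put $s_v=s_{v^-}^{1/\alpha_v}S_v$, where the $S_v$ are independent and $\alpha_v$-stable. Integrating from the leaves to the root gives
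\begin{equation}\label{laplace}
\int\big(1-e^{-\sum_iu_is_i}\big)\,d\rho_\gamma=\Psi_\gamma(u_1^{\gamma_1},\ldots,u_d^{\gamma_d}),\qquad\int(1-e^{-ts_v})\,d\rho_\gamma=t^{\gamma_v}.
\end{equation}

\begin{proposition}\label{Rep}
On an enlarged probability space, each atom of $\Xi_0$ carries a weight vector $s\in(0,\infty)^V$ and has mass $s_v/T_v$ under $\Xi_v$, where $T$ is the sum of all weight vectors. Under $Q_\gamma$, the weight vectors form a Poisson process $\Pc$ with intensity $\rho_\gamma$, and the variables $R_0=T_0$ and $R_v=T_vT_{v^-}^{-1/\alpha_v}$ are independent and $\alpha_v$-stable. Moreover,
\[
\frac{dP_{\gamma,\theta}}{dQ_\gamma}=D_{\gamma,\theta}(T):=\prod_{v\in V}\frac{\Gamma(1+\theta_v)}{\Gamma(1+\theta_v/\alpha_v)}R_v^{-\theta_v}.
\]
\end{proposition}

\begin{proof}
Take an independent $\alpha_v$-stable subordinator for each $v$, and let $R_v$ be its value at time one. Construct $\Xi_v$ by placing its normalized jumps at iid draws from $\Xi_{v^-}$, or from $\nu$ if $v=0$. By (F1), this gives $Q_\gamma$, and reweighting by $D_{\gamma,\theta}$ gives $P_{\gamma,\theta}$.

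Put $T_0=R_0$ and $T_v=T_{v^-}^{1/\alpha_v}R_v$, and give an atom $y$ the weights $s_v=T_v\Xi_v(\{y\})$. Under $Q_\gamma$, given the preceding levels, the jumps sent to different atoms form independent Poisson processes. Hence the weights $s_v$ of different atoms are conditionally independent, with Laplace transforms $\exp(-s_{v^-}t^{\alpha_v})$. The marking theorem completes the proof.
\end{proof}

On compact parameter sets, $D_{\gamma,\theta}$ is bounded in $L^p(Q_\gamma)$ for some $p>1$. H\"older's inequality therefore gives, for every event $A$,
\begin{equation}\label{holder}
P_{\gamma,\theta}(A)\leq C\,Q_\gamma(A)^c .
\end{equation}

For $\phi=(\gamma,a)$, put $u_i=z_i^{1/\gamma_i}$ and $y_i=u_is_i$. The {\em Poisson model} $\mathbb P_\phi$ is the Poisson process of pairs $(s,\n)$ with intensity
\[
\Lambda_\phi(ds,\n)=\prod_i\po(n_i;y_i)\,\rho_\gamma(ds).
\]
By \eqref{gf} and \eqref{laplace}, $\lambda_\phi(\n)=\int\Lambda_\phi(ds,\n)$ for $\n\neq0$. In this model we let $\M_N$ denote the point measure of the nonzero frequency vectors. Given $\M_N$, the observed species have independent weights with laws $\Lambda_\phi(ds,\n_k)/\lambda_\phi(\n_k)$. The unobserved species form an independent Poisson process with intensity $\Lambda_\phi(ds,0)$. Define
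\[
\bar D(\phi,\theta)=\E_\phi[D_{\gamma,\theta}(T)\mid\M_N].
\]
In the original model, let $\zeta_i$ be gamma variables with shapes $N_i$, independent of each other and of everything else. Put $U_i=\zeta_i/T_i$ and $\phi^U=(\gamma,(\gamma_i\log U_i)_i)$.

\begin{proposition}\label{Lik}
With $c(\M_N)=\prod_iN_i/\prod_{\n}\M_N(\{\n\})!$, we have
\begin{equation}\label{likelihood}
L_N(\gamma,\theta)=\int_{\R^d}\frac{c(\M_N)}{\gamma_1\cdots\gamma_d}\,e^{\ell_N(\phi)}\bar D(\phi,\theta)\,da .
\end{equation}
The integrand is the joint density of $\M_N$ and $(\gamma_i\log U_i)_i$ under $P_{\gamma,\theta}$. Given $(\M_N,U)$, the weights have the law $\mathbb P_{\phi^U}(\,\cdot\mid\M_N)$ reweighted by $D_{\gamma,\theta}$.
\end{proposition}

\begin{proof}
Given the weights, $U_i$ has density $\po(N_i;u_iT_i)N_i/u_i$, and the frequencies in population $i$ are multinomial and independent of $U_i$. The product of $\po(N_i;u_iT_i)$ and the multinomial probability is the probability of the same frequencies under independent Poisson sampling with means $u_is_i$. Integrate over the weights, and use $du_i/u_i=da_i/\gamma_i$.
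\end{proof}

Now take $N_i'=t_iN_i\geq0$ further observations from population $i$. Let $\K_N'$ be the number of species among them that occur in none of the $d$ original samples. Put
\begin{equation}\label{mu}
\mu(\phi)=\Psi_\gamma\big(z_1(1+t_1)^{\gamma_1},\ldots,z_d(1+t_d)^{\gamma_d}\big)-\Psi_\gamma(z),\qquad
\phi^*=\big(\gamma^*,(\gamma_i^*\log(N_i/T_i))_i\big).
\end{equation}
Although $T$ is a function of the weights, conditioning on it affects only a bounded number of species.

\begin{proposition}\label{Coupling}
For every $\delta>0$ there is $C_\delta$ such that the following holds under $Q_{\gamma^*}$, for all sample sizes. One can construct $\M^\circ$ and $\K^\circ$ that, given $T$, are a Poisson process with intensity $\lambda_{\phi^*}$ and an independent Poisson variable with mean $\mu(\phi^*)$. With probability at least $1-\delta$, the measures $\M_N$ and $\M^\circ$ differ by at most $C_\delta$ points, and $|\K_N'-\K^\circ|\leq C_\delta$.
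\end{proposition}

\begin{proof}
Let $\Pc^\tau$ consist of the points with $s_0\leq\tau$, which we call small, and let $T^\tau$ be their sum. We claim that
\begin{equation}\label{indep}
d_{TV}\big(\mathrm{Law}(T,\Pc^\tau),\ \mathrm{Law}(T)\otimes\mathrm{Law}(\Pc^\tau)\big)\to0\qquad\text{as }\tau\to0 .
\end{equation}
Fix $\tau_1>\tau$. The vector $T-T^\tau$ is independent of $\Pc^\tau$ and contains the independent summand $T-T^{\tau_1}$. This summand is compound Poisson, and is absolutely continuous apart from an atom at zero whose mass vanishes as $\tau_1\to0$. Since $T^\tau\to0$ and translation is continuous in $L^1$, the total variation distance between $(T,\Pc^\tau)$ and $(T-T^\tau,\Pc^\tau)$ tends to zero. The second pair has a product law, so \eqref{indep} follows.

Given the weights, the number of observations from population $i$ that fall on small species is binomial with success probability $T_i^\tau/T_i$, in the original sample and in the further sample. By (F3), we may replace the frequencies of the small species by independent Poisson variables with means $N_is_i/T_i$ and $N_i'\,s_i/T_i$. The cost in total variation is at most $2\sum_i\E[T_i^\tau/T_i]$. By \eqref{indep}, we may next replace $\Pc^\tau$ by the small points of a copy of $\Pc$ independent of $T$. Both costs tend to zero with $\tau$, uniformly in the sample sizes, and neither step changes $T$.

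Finally, add the remaining points of the copy, with their Poisson frequencies. By \eqref{laplace}, this produces $\M^\circ$ and $\K^\circ$. The number of points with $s_0>\tau$, in $\Pc$ and in its copy, is finite and does not depend on the sample sizes.
\end{proof}

\section{Recovery of the Hierarchy}\label{Sec:Tree}

In this section the tree is any finite tree. Let $A_{i,k}$ be the set of the first $k$ species discovered in population $i$. For $i\neq j$, put
\[
\bar\gamma_{ij}(k)=\log_2\frac{|A_{i,k}\cup A_{j,k}|}{k}.
\]

\begin{theorem}\label{Dichotomy}
The following hold for the model \eqref{model} with all discounts in $(0,1)$.
\begin{enumerate}
\item For $i\neq j$ and $x\in(0,1)$, we have $P_{\gamma,\theta}(|\bar\gamma_{ij}(k)-\gamma_{i\wedge j}|>x)\leq Ce^{-ckx^2}$. The constants depend only on the parameters along the paths from the root to $i$ and $j$, uniformly on compact sets.
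\item Take two such models with leaves $[d]$, possibly on different trees, and an infinite sample from each leaf. The laws of the induced partitions are equivalent if the matrices $(\gamma_{i\wedge j})_{i,j\in[d]}$ agree, and mutually singular otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Delete all vertices outside the two paths. By \eqref{holder}, it suffices to work under $Q_\gamma$. Let the observations from population $i$ arrive as a Poisson process of rate $T_i$, so that each species arrives at rate $s_i$. Let $B_i(z)$ be the set of species that have arrived by time $z^{1/\gamma_i}$. By \eqref{laplace}, $|B_i(z)|$ and $|B_i(z)\cup B_j(z)|$ are Poisson with means $z$ and $2^{\gamma_{i\wedge j}}z$.

Apply (F4) at $z^\pm=k(1\pm x/10)$. Outside an event of probability $Ce^{-ckx^2}$, we have $B_i(z^-)\subseteq A_{i,k}\subseteq B_i(z^+)$, the same holds for $j$, and the sizes of both unions are within a factor $1\pm x/10$ of their means. This proves (1).

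(2) By (1), the partition determines the off-diagonal entries almost surely. Under $Q_\gamma$, \eqref{laplace} shows that $\Xi_i\sim\PYP(\gamma_i,0,\nu)$. Hence $n$ observations from it contain $n^{\gamma_i+o(1)}$ species almost surely \cite[Theorem 3.8]{Pit06}, and the same holds under $P_{\gamma,\theta}$. Different matrices therefore give singular laws.

Conversely, delete every vertex that has exactly one child, joining its neighbors. The remaining labeled tree is determined by $(\gamma_{i\wedge j})$, because $\gamma$ decreases strictly along every path from the root. The deletions do not change $\Psi_\gamma$. By \eqref{laplace}, they do not change the law of the leaf weights under $Q_\gamma$, or the law of the partition. Since $D_{\gamma,\theta}>0$, both laws in the statement are equivalent to this common law.
\end{proof}

\begin{remark}
In the two-level model with $d=1$, only the product $\alpha\beta$ can be estimated consistently. The latent ratio of \cite{FFP25} then has no observable substitute. Two populations suffice to separate $\alpha$ from $\beta$. For no finite $d$ is there a consistent estimator of $\theta_0$ or $\theta$.
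\end{remark}

\section{Fisher Information}\label{Sec:Info}

From now on we assume (A1)--(A3). We begin with coordinates in which $\rho_\gamma$ can be differentiated. Represent each $S_v$ by (F2), with $\omega=(\Phi_v,E_v)_{v\neq0}$, and regard $\rho_\gamma$ and $\Lambda_\phi$ as measures that also record $\omega$. Put $x_v=\gamma_v\log s_v$. Then
\begin{equation}\label{increments}
\log E_v=\log A_{\alpha_v}(\Phi_v)-\frac{x_v-x_{v^-}}{\gamma_{v^-}-\gamma_v},\qquad x_i=\gamma_i\log y_i-a_i\quad(i\in[d]).
\end{equation}
As coordinates we use the angles $\Phi_v$, the variables $x_v$ at inner vertices, and $\log y_i$ at leaves. In these coordinates the conditional law of $\n$ is free of $\phi$, and $\rho_\gamma$ has density
\[
f_\phi=\frac{e^{-x_0}}{\Gamma(1-\gamma_0)}\prod_{i\in[d]}\gamma_i\prod_{v\neq0}\frac{E_ve^{-E_v}}{\pi(\gamma_{v^-}-\gamma_v)},
\]
with $E_v$ given by \eqref{increments}. Let
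\[
W=1+\sum_{v\neq0}\big(E_v+|\log E_v|+\log(\Phi_v/\sin\Phi_v)\big).
\]
By (F2), $|x_v-x_w|\leq CW$ and $S_v^{-1}\leq CW^C$. Differentiating \eqref{increments} gives, for each fixed partial derivative $\partial$ in $\phi$,
\begin{equation}\label{score}
\frac{|\partial f_\phi|}{f_\phi}\leq CW^C\Big(1+\sum_i|\log y_i|\Big)^C,\qquad
|\partial_r\log f_\phi|\leq CW^2\Big(1+\sum_i\I_{\{r\text{ is }\gamma_i\}}|\log y_i|\Big).
\end{equation}

For any vertex $w$, changing variables from $x_0$ to $x_w$ gives
\begin{equation}\label{reroot}
\rho_\gamma=\frac{e^{-x_w}\,dx_w}{\Gamma(1-\gamma_w)}\,\mathsf P_w(d\omega),\qquad\frac{d\mathsf P_w}{d\mathsf P_0}\propto\prod_{0\neq v\preceq w}S_v^{\gamma_v},
\end{equation}
where $\mathsf P_0$ is the original law of $\omega$ and $\mathsf P_w$ is a probability measure. Call a function of $\omega$ {\em tame} if each of its moments under $\mathsf P_0$ is bounded over $G$. For example, $W$ is tame. Since $\gamma_v<\alpha_v$ for $v\neq0$, the density in \eqref{reroot} has all negative moments and a moment of order greater than one. By H\"older's inequality, tameness may thus be checked under any $\mathsf P_w$. For a leaf $j$ we have $e^{-x_j}dx_j=z_j\gamma_jy_j^{-1-\gamma_j}dy_j$. Hence, for tame $W'\geq0$ and fixed $p$,
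\begin{equation}\label{basic}
\int(1-e^{-y_j})(1+|\log y_j|)^p\,W'\,d\rho_\gamma\leq Cz_j .
\end{equation}

\begin{lemma}\label{Crude}
Let $\phi\in\Bc$, let $A$ be a set of nonzero frequency vectors, and let $\n\in A$. For every $\delta>0$ and every derivative $\partial$ of order at most three,
\[
\lambda_\phi(\n)\geq(N|\n|)^{-C},\qquad|\partial\lambda_\phi(A)|\leq C_\delta(N|\n|)^\delta\lambda_\phi(A).
\]
\end{lemma}

\begin{proof}
On $\Bc$ we have $1\leq u_i\leq N^C$. Restrict to $s_0\in[N^{-C_1},2N^{-C_1}]$ and to $S_v\in[1,2]$ at the other inner vertices. This set has measure at least $c$. If $C_1$ is large, then $u_is_{i^-}^{1/\alpha_i}\in[N^{-C},1]$ on it. By (F2), each $y_i$ then falls in $[n_i+1,n_i+2]$ with conditional probability at least $(N|\n|)^{-C}$. On that interval $\po(n_i;y_i)\geq c/(n_i+1)$, which proves the first bound.

Next, $|\log y_i|\leq C(|\log y_j|+W+\log N)$ for all leaves $i,j$. By \eqref{score} and \eqref{basic},
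\[
\int_{\{\n\neq0\}}|\partial f_\phi/f_\phi|^p\,d\Lambda_\phi\leq C_pN^2
\]
for every $p$. Such bounds hold for derivatives of every order, so Fubini's theorem justifies differentiation under the integral. H\"older's inequality gives $|\partial\lambda_\phi(A)|\leq\lambda_\phi(A)(C_pN^2/\lambda_\phi(A))^{1/p}$. Use the first bound and take $p$ large.
\end{proof}

When the $m_r$ are unequal, most species carry almost no information about a given coordinate. To quantify this, define a proper subset $V_r$ of the leaves. For the coordinates $\gamma_i$ and $a_i$ of a leaf, let $V_r=\{i\}$. For $\gamma_v$ with $v$ inner, choose a child whose subtree contains the largest $m_i$ below $v$, and let $V_r$ consist of the leaves in the subtrees of the other children. In both cases $m_r=\max_{j\in V_r}m_j$.

If $z_j=0$ for all $j\in V_r$, then the coordinate $r$ disappears from the recursion for $\Psi_\gamma$. By \eqref{laplace},
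\begin{equation}\label{free}
\text{the intensity of }(y_i)_{i\notin V_r}\text{ does not depend on the coordinate }r .
\end{equation}
Let $\Ac_r$ be the set of $\n$ with $n_j\geq1$ for some $j\in V_r$. For nonzero $\n\notin\Ac_r$, let $\Ac_r(\n)$ be the set of vectors in $\Ac_r$ that agree with $\n$ outside $V_r$. Put $\kappa_r(\n)=1$ on $\Ac_r$, and $\kappa_r(\n)=\min\{1,\lambda_\phi(\Ac_r(\n))/\lambda_\phi(\n)\}$ otherwise.

\begin{lemma}\label{Local}
Let $X(\n)$ be a fixed product of derivatives of $\log\lambda_\phi(\n)$ of orders one to three, at least one of which involves the coordinate $r$. For $\phi\in\Bc_R$ and $\delta>0$,
\[
|X(\n)|\leq C_\delta(N|\n|)^\delta\kappa_r(\n),\qquad\sum_{\n}\lambda_\phi(\n)\kappa_r(\n)\leq Cm_r,\qquad\sum_{\n}\lambda_\phi(\n)|X(\n)|\lesssim m_r .
\]
For $|\n|\leq N$, the function $\log\kappa_r(\n)$ has Lipschitz constant $\lesssim1$ on $\Bc$.
\end{lemma}

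\begin{proof}
For $\n\notin\Ac_r$, \eqref{free} gives $\partial_r\lambda_\phi(\n)=-\partial_r\lambda_\phi(\Ac_r(\n))$. The set $\Ac_r(\n)$ contains a vector of size $|\n|+1$. Applying Lemma \ref{Crude} to both $\{\n\}$ and $\Ac_r(\n)$, we get
\[
|\partial\lambda_\phi(\n)|/\lambda_\phi(\n)\leq C_\delta(N|\n|)^\delta\kappa_r(\n)
\]
whenever $\partial$ involves $r$. Now $X$ is a sum of products of ratios $\partial\lambda_\phi/\lambda_\phi$, and each product has a factor of this kind. This gives the first bound. The Lipschitz bound also follows from Lemma \ref{Crude}.

The sets $\Ac_r(\n)$ are disjoint, so $\sum\lambda_\phi\kappa_r\leq2\lambda_\phi(\Ac_r)\leq2\sum_{j\in V_r}z_j\leq Cm_r$. By \eqref{gf}, $\lambda_\phi\{n_i=k\}\leq Cz_ik^{-1-\gamma_i}$ for $k\geq1$, and hence $\sum\lambda_\phi(\n)|\n|^c\leq CN$. H\"older's inequality gives $\sum\lambda_\phi\kappa_r|\n|^\delta\leq Cm_rN^{\delta/c}$ for $\delta<c$, which proves the third bound.
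\end{proof}

For the lower bound on the information we use one bounded statistic per coordinate. For $a_i$ let $g_r(\n)=\I_{\{n_i\geq1\}}$, and for $\gamma_i$ let $g_r(\n)=\I_{\{n_i=1\}}$. For $\gamma_v$ with $v$ inner, choose leaves $i,j$ with $i\wedge j=v$ and $m_i\geq m_j=m_v$, and let
\[
g_r(\n)=1-(1-p)^{n_i}\I_{\{n_j=0\}},\qquad p=(m_j/m_i)^{1/\gamma_i^*}.
\]
This thins the richer sample until the two samples have comparable numbers of species. Put $F_r(\phi)=\sum_{\n}g_r(\n)\lambda_\phi(\n)$.

\begin{lemma}\label{Invert}
Let $\phi^\circ=(\gamma^*,a^\circ)\in\Bc_R$. Then $F_r(\phi^\circ)\asymp m_r$. If $\phi\in G\times\R^d$, $x\leq c\min_r\sqrt{m_r}$, and $|F_r(\phi)-F_r(\phi^\circ)|\leq x\sqrt{m_r}$ for all $r$, then $\|\phi-\phi^\circ\|\leq Cx$.
\end{lemma}

\begin{proof}
By \eqref{gf}, the values of $\log F_r$ in the three cases are
\[
a_i,\qquad a_i+\log\gamma_i,\qquad\chi(\gamma_v,\,a_i+\gamma_i\log p,\,a_j),
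\]
where $\chi(g,b,b')=g\log(e^{b/g}+e^{b'/g})$. This gives $F_r(\phi^\circ)\asymp m_r$, so each $\log F_r$ changes by at most $Cx/\sqrt{m_r}$ between $\phi^\circ$ and $\phi$. Hence $a_i$ and $\gamma_i$ change by at most $Cx/\sqrt{m_i}$.

Since $|\log p|/\sqrt{m_i}\leq C/\sqrt{m_j}$, the last two arguments of $\chi$ change by at most $Cx/\sqrt{m_v}$ and stay within a bounded distance of each other. The function $\chi$ is $1$-Lipschitz in each of them. Its derivative in $g$ is the entropy of the distribution proportional to $(e^{b/g},e^{b'/g})$, which is at least $c$. Thus $\gamma_v$ changes by at most $Cx/\sqrt{m_v}$.
\end{proof}

\begin{theorem}\label{Info}
Assume (A1)--(A3). For $\phi=(\gamma^*,a)\in\Bc_R$ we have $I(\phi)[h]\asymp\|h\|^2$ on $H\times\R^d$. Consequently $J(\phi)[h]\asymp\sum_vm_vh_v^2$ on $H$.
\end{theorem}

\begin{proof}
Letting $x\to0$ in Lemma \ref{Invert} gives $\|h\|^2\leq C\max_r(\nabla F_r\cdot h)^2/m_r$. By the Cauchy-Schwarz inequality, $(\nabla F_r\cdot h)^2\leq F_r\,I[h]$. This proves the lower bound.

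For the upper bound it suffices to show that $I_{rr}\leq Cm_r$. Let $\Delta=\partial_r\log f_\phi$, and let $\Gc$ be generated by $(y_i)_{i\notin V_r}$. The measure $\Lambda=\Lambda_\phi$ is $\sigma$-finite on $\Gc$, so we can define the conditional expectations
\[
q=\Lambda[\I_{\Ac_r}\mid\Gc],\qquad\bar\Delta^2=\Lambda[\Delta^2\mid\Gc].
\]
Differentiating \eqref{free} against compactly supported functions gives $\Lambda[\Delta\mid\Gc]=0$. Therefore $|\Lambda[\Delta\I_{\Ac_r^c}\mid\Gc]|\leq\bar\Delta\sqrt{q(1-q)}$.

For nonzero $\n\notin\Ac_r$, put $p_{\n}=\prod_{i\notin V_r}\po(n_i;y_i)$. Then $\lambda_\phi(\n)=\int(1-q)p_{\n}\,d\rho_\gamma$, and the Cauchy-Schwarz inequality gives
\[
\frac{(\partial_r\lambda_\phi(\n))^2}{\lambda_\phi(\n)}\leq\int\bar\Delta^2q\,p_{\n}\,d\rho_\gamma .
\]
For $\n\in\Ac_r$, the same ratio is at most $\int\Delta^2\Lambda(ds,\n)$. Summing over $\n$,
\[
I_{rr}\leq\int_{\Ac_r}(\Delta^2+\bar\Delta^2)\,d\Lambda\leq\sum_{j\in V_r}\int(1-e^{-y_j})(\Delta^2+\bar\Delta^2)\,d\rho_\gamma .
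\]

Fix $j\in V_r$ and a leaf $w\notin V_r$. Since $\gamma_j\log y_j=a_j+x_w+O(W)$, \eqref{score} gives $|\Delta|\leq CW^3(1+|a_j+x_w|)$. The $\sigma$-field $\Gc$ is generated by $x_w$ and the differences $(x_i-x_w)_{i\notin V_r}$, which are functions of $\omega$. By \eqref{reroot},
\[
\bar\Delta^2\leq C(1+|a_j+x_w|)^2W',
\]
where $W'$ is the $\mathsf P_w$-conditional expectation of $W^6$ given these differences. This function is tame by Jensen's inequality. Hence $\Delta^2+\bar\Delta^2$ is at most $(1+|\log y_j|)^2$ times a tame function. By \eqref{basic}, $I_{rr}\leq C\sum_{j\in V_r}z_j\leq Cm_r$.
\end{proof}

\begin{remark}
A species seen in two branches of an inner vertex $v$ lies in the corresponding set $\Ac_r$. On the other hand, if $i\wedge j=v$, then \eqref{gf} gives $\lambda_\phi\{n_i\geq1,n_j\geq1\}\geq(2-2^{\gamma_v})\min(z_i,z_j)$. Thus $m_v$ is the order of the number of species shared between the branches of $v$.
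\end{remark}

\section{Factorization of the Likelihood}\label{Sec:Factor}

Let $L_\infty(\theta)$ be the conditional expectation of $D_{\gamma^*,\theta}$ under $Q_{\gamma^*}$, given the partition induced by infinite samples from all leaves.

\begin{theorem}\label{Main}
Assume (A1)--(A3). Then $L_\infty$ has a positive continuous version, and \eqref{factor} holds uniformly on $G\times\Theta$ for some $c>0$. Moreover, $\hat J[h]=(1+o_P(1))J(\phi^*)[h]$ uniformly in $h\in H$, and
\[
\hat J^{1/2}(\hat\gamma-\gamma^*)\xrightarrow{D}N(0,\mathrm{Id})\qquad\text{given }T .
\]
\end{theorem}

The density of $P_{\gamma^*,\theta^*}$ with respect to $Q_{\gamma^*}$ is a fixed function of $T$, so we may work under $Q_{\gamma^*}$. We may also enlarge $\Theta$ to a compact box containing $0$. By (A3), we can fix $\epsilon>0$ with $\min_rm_r\geq N^{40\epsilon}$. Define the window
\[
\Wc=\{\phi\in G\times\R^d:\|\phi-\phi^*\|\leq N^{2\epsilon}\}.
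\]
Its Euclidean diameter is at most $2N^{-18\epsilon}$. For large $N$ it is a full ball in $\phi^*+(H\times\R^d)$, and it lies in $\Bc_R$ with $R=1+\max_i|\log T_i|$. Also $\phi^U\in\Wc$ with probability tending to one, because $\log(\zeta_i/N_i)=O_P(N_i^{-1/2})$.

The next three lemmas treat the factor $e^{\ell_N}$ in \eqref{likelihood}, the factor $\bar D$, and the integral outside $\Wc$.

\begin{lemma}\label{Quadratic}
Let $I=I(\phi^*)$ and $\tilde\phi=\phi^*+I^{-1}\nabla\ell_N(\phi^*)$. Then $I^{1/2}(\tilde\phi-\phi^*)\xrightarrow{D}N(0,\mathrm{Id})$ given $T$. Uniformly in $\phi\in\Wc$ and $h$,
\[
\ell_N(\phi)=\ell_N(\tilde\phi)-\tfrac12I[\phi-\tilde\phi]+O_P(N^{-12\epsilon}),\qquad I(\phi)[h]=\big(1+O_P(N^{-12\epsilon})\big)I[h].
\]
\end{lemma}

\begin{proof}
Use Proposition \ref{Coupling} with $\delta$ arbitrarily small. Since $\lambda_{\phi^*}\{|\n|>N^2\}\to0$, all points of $\M^\circ$ have size at most $N^2$ with probability tending to one. By Lemma \ref{Local}, replacing $\M_N$ by $\M^\circ$ then changes the first two derivatives of $\ell_N$ at $\phi^*$ by $\lesssim1$.

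Condition on $T$ and make this replacement. The gradient becomes a compensated Poisson sum with covariance $I$. By Theorem \ref{Info} and Lemma \ref{Local}, its Lyapunov ratio is at most
\[
C\sum_rm_r^{-3/2}\sum_{\n}\lambda_{\phi^*}(\n)|\partial_r\log\lambda_{\phi^*}(\n)|^3\lesssim N^{-20\epsilon}.
\]
This proves the central limit theorem. The $(r,r')$ entry of the Hessian has mean $-I_{rr'}$ and variance $\lesssim\min(m_r,m_{r'})$.

The coupling also gives $\sum_k\kappa_r(\n_k)=O_P(m_r)$ at $\phi^*$. By the Lipschitz bound in Lemma \ref{Local}, this holds uniformly on $\Wc$. The same lemma bounds the derivatives of $\psi=\sum\lambda_\phi$ and of $I(\phi)$. Thus, uniformly on $\Wc$,
\[
|\partial_r\partial_{r'}\partial_{r''}\ell_N|+|\partial_{r''}I_{rr'}|=O_P\big(N^\epsilon\min(m_r,m_{r'},m_{r''})\big)=O_P\big(N^{-19\epsilon}\sqrt{m_rm_{r'}m_{r''}}\big).
\]
Taylor's formula at $\phi^*$, with $\|\phi-\phi^*\|\leq N^{2\epsilon}$, gives both expansions.
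\end{proof}

The factor $\bar D$ involves all species at once, and the conditional laws of all their weights need not stay close in total variation across $\Wc$. We therefore compare the Laplace transforms of $T$, one species at a time.

\begin{lemma}\label{Flat}
The suprema of $\bar D$ and $1/\bar D$ over $\Wc\times\Theta$ are $O_P(1)$, and
\[
\sup_{\phi\in\Wc,\ \theta\in\Theta}|\bar D(\phi,\theta)-\bar D(\phi^U,\theta)|\xrightarrow{P}0 .
\]
\end{lemma}

\begin{proof}
{\em Step 1: one species.} Fix $A>0$ and an integer $l\geq1$. Let $g(s)$ be either $s_v^l$, or $1-e^{-t\cdot s}$ with $t\in[0,N^A]^V$. For $|\n|\leq N$ put
\[
b_\phi=\int g(s)\,\Lambda_\phi(ds,\n),\qquad e_\phi(g,\n)=b_\phi/\lambda_\phi(\n),
\]
where we allow $\n=0$ and set $\lambda_\phi(0)=1$. We claim that, for large $N$ and all $\phi,\phi'\in\Wc$,
\begin{equation}\label{onespecies}
|e_{\phi'}(g,\n)-e_\phi(g,\n)|\leq N^{-\epsilon}e_\phi(g,\n)+N^{-2}.
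\end{equation}

In the coordinates of Section \ref{Sec:Info}, $\log s_v=x_v/\gamma_v$ at inner vertices and $\log s_i=\log y_i-a_i/\gamma_i$ at leaves. With \eqref{score} and $xe^{-x}\leq1-e^{-x}$, this gives on $\Bc$
\[
|\nabla\log(gf_\phi)|\leq Z:=CW^3(\log N+|x_0|).
\]
For a leaf $i\succeq v$, the bound on the $S_w^{-1}$ gives $s_v\leq CW^C(1+y_i)$. Also $(1+y)^l\po(n;y)\leq C(n+1)^l$. Hence, for either form of $g$,
\[
g(s)\prod_i\po(n_i;y_i)\leq N^CW^C\sum_w\min(1,s_w).
\]
By \eqref{reroot} and $\gamma_w<1$, it follows that $\int gZ^p\Lambda_\phi(ds,\n)\leq C_pN^C$, with an exponent $C$ that does not depend on $p$. H\"older's inequality gives $|\nabla b_\phi|\leq C_pN^{C/p}b_\phi^{1-1/p}$. So for every fixed $A'$, the function $\log(b_\phi+N^{-A'})$ has Lipschitz constant $\lesssim1$ on $\Bc$. By Lemma \ref{Crude}, the same holds for $\log\lambda_\phi(\n)$, and $\lambda_\phi(\n)\geq N^{-C}$. Taking $A'$ large proves \eqref{onespecies}.

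{\em Step 2: Laplace transforms.} Put $\n_0=0$ and $B_\phi(g)=\sum_{k=0}^{\K_N}e_\phi(g,\n_k)$. This is the conditional mean of $\sum_{s\in\Pc}g(s)$. For $g=1-e^{-t\cdot s}$,
\begin{equation}\label{product}
\E_\phi[e^{-t\cdot T}\mid\M_N]=e^{-e_\phi(g,0)}\prod_{k=1}^{\K_N}\big(1-e_\phi(g,\n_k)\big)\leq e^{-B_\phi(g)}.
\end{equation}
The derivative of this product in any one of the $e_\phi(g,\n_k)$ is at most $e^{1-B_\phi(g)}$ in absolute value. Write $B=B_{\phi^U}(g)$ and interpolate linearly between the values at $\phi^U$ and $\phi$. By \eqref{onespecies}, the product changes by at most
\[
(N^{-\epsilon}B+2/N)\,e^{2-B/2}\leq CN^{-\epsilon}.
\]

{\em Step 3: moments.} We show that, for every $l$ and $v$,
\begin{equation}\label{moments}
\sup_{\phi\in\Wc}\E_\phi[T_v^l+T_v^{-l}\mid\M_N]=O_P(1).
\end{equation}
Expanding the power and using conditional independence gives $\E_\phi[T_v^l\mid\M_N]\leq C(1+\sum_{k=1}^lB_\phi(s_v^k))^l$. By \eqref{onespecies} and Proposition \ref{Lik}, $B_\phi(s_v^k)\leq2\E[T_v^k\mid\M_N,U]+1$. For a leaf $i\succeq v$,
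\[
T_v^{\gamma_v}=(N_i/U_i)^{\gamma_i}\,(\zeta_i/N_i)^{\gamma_i}\prod_{v\prec w\preceq i}R_w^{-\gamma_w}.
\]
The first factor is a tight function of $U$, and the others have bounded moments of all positive orders. This bounds the positive moments.

For the negative moments, take $g=1-e^{-ts_v}$. If $t\leq N^A$, then \eqref{onespecies}, \eqref{product} and Jensen's inequality give
\[
\sup_{\phi\in\Wc}\E_\phi[e^{-tT_v}\mid\M_N]\leq e^{1-B_{\phi^U}(g)/2}\leq e\,\E\Big[\exp\Big(-\frac12\sum_{s\in\Pc}g(s)\Big)\Bigm|\M_N,U\Big].
\]
By \eqref{laplace} and $1-e^{-g/2}\geq g/4$, the right side has mean at most $\exp(1-t^{\gamma_v}/4)$. If $t>N^A$ and $A$ is large, the unobserved species alone give $e_\phi(g,0)\geq t^{\gamma_v}-\psi(\phi)\geq t^{\gamma_v}/2$. Integrating against $t^{l-1}dt$ proves \eqref{moments}.

{\em Step 4: conclusion.} Both $D_{\gamma,\theta}$ and its reciprocal are at most $C\sum_v(T_v^l+T_v^{-l})$ for some $l$. By \eqref{moments} and Jensen's inequality, $\bar D$ and $1/\bar D$ are uniformly $O_P(1)$.

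By \eqref{moments} with a larger $l$, we may multiply $D_{\gamma,\theta}$ by a continuous cutoff with compact support in $(0,\infty)^V$. The error in conditional $L^1$ is arbitrarily small in probability, uniformly on $\Wc\times\Theta$. The truncated functions depend continuously on $(\gamma,\theta)$ in the supremum norm. By compactness and the Stone-Weierstrass theorem, each is uniformly close to one of finitely many linear combinations of functions $e^{-t\cdot T}$. Since $\gamma\to\gamma^*$ uniformly on $\Wc$, Step 2 completes the proof.
\end{proof}

To control the rest of the integral we use a set that depends only on the data. Put $\hat F_r=\sum_kg_r(\n_k)$ and
\[
\Nc=\{\phi\in G\times\R^d:|F_r(\phi)-\hat F_r|\leq N^\epsilon\sqrt{m_r}\text{ for all }r\}.
\]
If $\hat F_r\leq N^\epsilon m_r$ for all $r$, let $L_N^{\rm far}(\gamma,\theta)$ be the part of \eqref{likelihood} with $\phi\notin\Nc$. Otherwise set it to zero. Proposition \ref{Coupling} gives $\hat F_r-F_r(\phi^*)=O_P(\sqrt{m_r})$. Hence, with probability tending to one, the first case occurs and, by Lemma \ref{Invert},
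\begin{equation}\label{inclusion}
\Nc\subseteq\{\|\phi-\phi^*\|\leq N^{2\epsilon}/2\}.
\end{equation}

\begin{lemma}\label{Far}
Uniformly on $G\times\Theta$, we have $\E[L_N^{\rm far}(\gamma,\theta)/L_N(\gamma^*,0)]\leq Ce^{-cN^\epsilon}$.
\end{lemma}

\begin{proof}
By Proposition \ref{Lik}, the expectation is the $P_{\gamma,\theta}$-probability that $\phi^U\notin\Nc$ and $\hat F_r\leq N^\epsilon m_r$ for all $r$. By \eqref{holder}, we may take $\theta=0$. Since $\E U_i^{\pm c}\leq CN$ for small $c$, the event $\max_i|\gamma_i\log U_i|>N$ has probability at most $CNe^{-cN}$.

By Proposition \ref{Lik} again, the remaining probability is at most
\[
N^C\sup_{\phi\in G\times\R^d}\mathbb P_\phi\big(\phi\notin\Nc,\ \hat F_r\leq N^\epsilon m_r\text{ for all }r\big).
\]
If $F_r(\phi)\leq2N^\epsilon m_r$ for all $r$, apply (F4) with $x=N^\epsilon\sqrt{m_r}$. Otherwise some $\hat F_r$ must be less than half of a mean that exceeds $2N^\epsilon$, and we apply (F4) with $x=F_r(\phi)/2$. In both cases the probability is at most $Ce^{-N^\epsilon/6}$.
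\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We first show that $\hat\phi\in\Wc$ with probability tending to one. Lemmas \ref{Quadratic} and \ref{Far}, with \eqref{inclusion}, give $L_N(\gamma^*,0)=O_P(c(\M_N)e^{\ell_N(\phi^*)})$. By Lemma \ref{Crude}, $\ell_N$ is $N^2$-Lipschitz on $\Bc$ for large $N$. Suppose that $\hat\phi\notin\Wc$, and consider the part of $\Bc$ within Euclidean distance $N^{-2}$ of $\hat\phi$. It has volume at least $N^{-C}$ by convexity, it avoids $\Nc$ by \eqref{inclusion}, and $\ell_N\geq\ell_N(\phi^*)-1$ on it. Thus
\[
\int_GL_N^{\rm far}(\gamma,0)\,d\gamma\geq N^{-C}c(\M_N)e^{\ell_N(\phi^*)}.
\]
By Lemma \ref{Far} and Markov's inequality, this has vanishing probability.

Since $\ell_N(\hat\phi)\geq\ell_N(\tilde\phi)$, Lemma \ref{Quadratic} now gives $\|\hat\phi-\tilde\phi\|=O_P(N^{-6\epsilon})$. It also gives the stated comparison of $\hat J$ with $J(\phi^*)$, and hence $\hat J^{1/2}(J(\phi^*)^{1/2})^{-1}\to\mathrm{Id}$ in probability. The matrix $J^{-1}$ is the $\gamma$-block of $I^{-1}$, so the central limit theorem follows.

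By Lemmas \ref{Quadratic} and \ref{Flat}, uniformly on $\Wc\times\Theta$,
\begin{equation}\label{integrand}
e^{\ell_N(\phi)}\bar D(\phi,\theta)=(1+o_P(1))\,e^{\ell_N(\hat\phi)}\bar D(\phi^U,\theta)\exp\Big(-\tfrac12\hat I[\phi-\hat\phi]\Big).
\end{equation}
The integral of the last factor over $a\in\R^d$ is a constant multiple of $\exp(-\frac12\hat J[\gamma-\hat\gamma])$. Outside $\Wc$ we have $\hat I[\phi-\hat\phi]\geq N^{3\epsilon}$ with probability tending to one, so that region contributes $o_P(e^{-N^\epsilon})$ times the constant.

Take a product grid in $G\times\Theta$ with mesh $N^{-2}$ and at most $N^C$ points, containing $(\gamma^*,0)$. By Lemma \ref{Far} and a union bound, $L_N^{\rm far}/L_N(\gamma^*,0)=o_P(e^{-N^{\epsilon/2}})$ uniformly on the grid. Therefore, for a random $C_N$ that does not depend on the parameters,
\begin{equation}\label{grid}
L_N(\gamma,\theta)/C_N=\big(\bar D(\phi^U,\theta)+o_P(1)\big)\exp\Big(-\tfrac12\hat J[\gamma-\hat\gamma]\Big)+o_P\big(e^{-N^{\epsilon/2}}\big)
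\end{equation}
uniformly on the grid. Here we first use the point $(\gamma^*,0)$, where $\bar D=1$, to see that $L_N(\gamma^*,0)/C_N$ and its reciprocal are $O_P(1)$.

Taking $\gamma=\gamma^*$ in \eqref{grid} gives $\bar D(\phi^U,\theta)=L_N(\gamma^*,\theta)/L_N(\gamma^*,0)+o_P(1)$. This ratio is the conditional expectation of $D_{\gamma^*,\theta}$ given the observed partition. Since $\E\sup_\theta D_{\gamma^*,\theta}<\infty$ and $\min_iN_i\to\infty$, it converges to $L_\infty$ in mean as a $C(\Theta)$-valued variable, by martingale convergence. The limit is positive because $\inf_\theta D_{\gamma^*,\theta}>0$.

It remains to leave the grid. In the Chinese restaurant franchise, $L_N$ is a sum, over seating arrangements, of products of one Ewens-Pitman probability per vertex. Each product has $O(N)$ factors of the form $\theta_v+l\alpha_v$, $l-\alpha_v$ or $(\theta_v+l)^{-1}$, with $l\geq1$. These have bounded logarithmic derivatives, so $\log L_N$ is $CN$-Lipschitz. The function $\hat J[\gamma-\hat\gamma]$ is $O_P(N)$-Lipschitz. Hence \eqref{grid}, with $L_\infty(\theta)$ in place of $\bar D(\phi^U,\theta)$, holds on all of $G\times\Theta$. Evaluating at $(\hat\gamma,0)$ gives $C_N=(1+o_P(1))L_N(\hat\gamma,0)$, which proves \eqref{factor}.
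\end{proof}

\section{Efficient Estimation and the Bernstein-von Mises Theorem}\label{Sec:Est}

Call a prior $\pi_1(d\gamma)\pi_2(d\theta)$ on $G\times\Theta$ {\em regular} if $\pi_1$ has a Lebesgue density on $H$ that is continuous and positive at $\gamma^*$. The probability measure $\pi_2$ is arbitrary.

\begin{theorem}\label{Estimation}
Assume (A1)--(A3).
\begin{enumerate}
\item If $(\check\gamma,\check\theta)$ maximizes $L_N$ over $G\times\Theta$, then $\hat J[\check\gamma-\hat\gamma]\xrightarrow{P}0$. Both $\check\gamma_v$ and $\hat\gamma_v$ have error $O_P(m_v^{-1/2})$.
\item Let $Z_N=\hat J^{1/2}(\hat\gamma-\gamma^*)$. For $h=h_N\in H$ with $\sum_vm_vh_v^2$ bounded,
\[
\log\frac{L_N(\gamma^*+h,\theta^*)}{L_N(\gamma^*,\theta^*)}=Z_N\cdot\hat J^{1/2}h-\tfrac12\hat J[h]+o_P(1).
\]
If $H=\R^V$, no estimator of $\gamma_v$ has error $o_P(m_v^{-1/2})$ under all these alternatives, even when $\theta^*$ is known.
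\item For a regular prior, the total variation distance between the posterior of $(\gamma,\theta)$ and
\[
N(\hat\gamma,\hat J^{-1})\otimes\frac{L_\infty(\theta)\,\pi_2(d\theta)}{\int L_\infty\,d\pi_2}
\]
tends to zero in probability.
\item Put a prior on the trees with leaves $[d]$ that satisfy (A1), each with a compactly supported prior on its admissible parameters. If the true tree has positive prior probability and a regular prior, its posterior probability tends to one in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), apply \eqref{factor} to $L_N(\check\gamma,\check\theta)\geq L_N(\hat\gamma,\check\theta)$, and use Theorems \ref{Info} and \ref{Main}.

The expansion in (2) follows from \eqref{factor}. It shows that the log-likelihood ratio is tight, so the true law is contiguous to each sequence of alternatives. An estimator with error $o_P(m_v^{-1/2})$ under the alternative that increases $\gamma_v$ by $m_v^{-1/2}$ would therefore approach that same value under the true law.

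For (3), integrate \eqref{factor} against the prior. The Gaussian factor concentrates at $\gamma^*$, and its integral is at least $N^{-C}$ with probability tending to one. The additive error is therefore negligible.

For (4), the off-diagonal entries of $(\gamma_{i\wedge j})$ determine a tree satisfying (A1). By compactness, there is $x\in(0,1)$ such that every parameter of a wrong tree has an off-diagonal entry more than $2x$ from the true one. Let $k=\lceil N^\epsilon\rceil$. Let $A$ be the event that each sample contains at least $k$ species and that every $\bar\gamma_{ij}(k)$ is within $x$ of its true value. By Theorem \ref{Dichotomy}, $A$ has true probability tending to one, and probability at most $Ce^{-ck}$ under each wrong parameter. So the integrated likelihood of a wrong tree, divided by $L_N(\gamma^*,\theta^*)$, has expectation at most $Ce^{-ck}$ on $A$. By \eqref{factor}, the same ratio for the true tree is at least $N^{-C}$ with probability tending to one.
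\end{proof}

The information $J(\phi^*)$ is a function of $T$, and $Z_N$ is asymptotically standard normal given $T$. By Theorem \ref{Info}, the information, normalized by the form $\sum_vm_vh_v^2$, is tight and has a tight inverse. Along every subsequence on which it converges in law, part (2) states that the model is locally asymptotically mixed normal with central estimator $\hat\gamma$. Thus $\hat\gamma$ and $\check\gamma$ are efficient in the sense of \cite{Jeg82}, and not knowing the concentrations costs nothing.

We now specialize to the setting of \cite{FFP25}. Let $S_{\alpha,\theta_0}=R_0^{-\alpha}$ and $S_{\beta,\theta,i}=R_i^{-\beta}$ be the independent diversities of the two levels, and put $\eta=\sum_iw_i^\beta S_{\beta,\theta,i}$. For a probability vector $\varpi$ with positive entries, consider the multivariate Sibuya distribution with generating function
\begin{equation}\label{sibuya}
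1-\Big(\sum_{i=1}^d\varpi_i(1-q_i)^\beta\Big)^\alpha .
\end{equation}
Let $\Sigma(\varpi)$ be the $(\alpha,\beta)$-block of its inverse Fisher information in the parameters $(\alpha,\beta,\varpi)$.

\begin{corollary}\label{TwoLevel}
Consider the two-level model with $d\geq2$ and $\alpha,\beta\in(0,1)$. Assume that $N_i/N\to w_i>0$, and that (A2) holds with $H=\{\gamma_1=\cdots=\gamma_d\}$. Put $\hat\alpha=\hat\gamma_0$ and $\hat\beta=\hat\gamma_1/\hat\gamma_0$. Then $N^{\alpha\beta/2}(\hat\alpha-\alpha,\hat\beta-\beta)$ converges in distribution to a centered mixed normal vector with the positive definite random covariance
\[
\frac{\Sigma(\varpi)}{S_{\alpha,\theta_0}\eta^\alpha},\qquad\varpi_i=\frac{w_i^\beta S_{\beta,\theta,i}}{\eta}.
\]
\end{corollary}

\begin{proof}
By \eqref{gf}, $\lambda_\phi$ is $\psi$ times the distribution \eqref{sibuya} with $\varpi_i\propto z_i^{1/\alpha}$. Replace the nuisance parameter $a$ by $(\log\psi,\varpi)$. The information then splits into a block for $\log\psi$ and $\psi$ times the information of \eqref{sibuya}. Hence $J^{-1}=\Sigma(\varpi)/\psi$ in the coordinates $(\alpha,\beta)$. At $\phi^*$ we have $z_i^{1/\alpha}=N_i^\beta R_i^{-\beta}/R_0$. So $\varpi$ has the stated limit, and $\psi/N^{\alpha\beta}\to S_{\alpha,\theta_0}\eta^\alpha$. Apply Theorem \ref{Main} and the delta method.
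\end{proof}

If the tables were observed, $\beta$ could be estimated at rate $N^{-\beta/2}$ \cite{KMK22}. Not observing them multiplies the exponent by $\alpha$.

\section{The Number of Unseen Species}\label{Sec:Unseen}

Recall that $\K_N'$ counts the new species in $t_iN_i$ further observations from each population $i$, where the $t_i\geq0$ may depend on $N$. With $\mu$ as in \eqref{mu}, put
\[
\hat\mu=\mu(\hat\phi),\qquad\hat\sigma^2=\hat\mu+\hat I^{-1}[\nabla\mu(\hat\phi)].
\]
In the two-level model, $\hat\mu=\psi(\hat\phi)\{(\sum_i\hat\varpi_i(1+t_i)^{\hat\beta})^{\hat\alpha}-1\}$, where $\hat\varpi_i\propto e^{\hat a_i/\hat\alpha}$.

\begin{theorem}\label{Unseen}
Assume (A1)--(A3) and $m_i\asymp m$ for all leaves $i$. Suppose that $\max_it_i\geq c$ and that $\tau:=\log(2+\max_it_i)=o(\sqrt m)$. Then
\[
\frac{\K_N'-\hat\mu}{\hat\sigma}\xrightarrow{D}N(0,1)\qquad\text{under }P_{\gamma^*,\theta^*}.
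\]
For every regular prior, the posterior distribution function of the same variable converges uniformly to that of $N(0,1)$, in probability. Moreover, $\hat\sigma/\hat\mu=O_P(\tau/\sqrt m)$.
\end{theorem}

\begin{proof}
{\em Step 1: linearization.} The function $\log\Psi_\gamma(z)$ is a composition of maps $b\mapsto g\log\sum_ke^{b_k/g}$. So its first and second derivatives in $(\gamma,a)$ are bounded on $G\times\R^d$. Its derivatives $p_i$ in the $a_i$ form a probability vector with $(z_i/z_0)^C\leq p_i\leq z_i/z_0$.

Let $\Psi'$ be the first term of $\mu$ in \eqref{mu}. On $\Bc_R$, the lower bound on $p_i$ gives $\Psi'\geq(1+c)\psi$. Hence
\[
\mu\asymp\Psi'\geq cm,\qquad|\nabla\mu|\leq C\tau\mu,\qquad|\nabla^2\mu|\leq C\tau^2\mu .
\]
The derivative of $\mu$ in the direction $(0,(1,\ldots,1))$ equals $\mu$. The upper bound on $p_i$ gives $\sum_ip_ia_i\geq\max_ia_i-d$. Applying this at the arguments $a_i+\gamma_i\log(1+t_i)$ shows that the derivative of $\mu$ in the direction $(\gamma,0)\in H\times\R^d$ is at least $(c\tau-C)\Psi'$. Together these give $|\nabla\mu|\asymp\tau\mu$.

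By Theorem \ref{Info}, $\sigma^2:=\mu(\phi^*)+I(\phi^*)^{-1}[\nabla\mu(\phi^*)]$ has order $\mu(\phi^*)^2\tau^2/m$. Since $\tau=o(\sqrt m)$, we obtain $\hat\sigma/\sigma\to1$ in probability, and
\begin{equation}\label{linear}
\mu(\phi)=\mu(\phi^*)+\nabla\mu(\phi^*)\cdot(\phi-\phi^*)+o(\sigma)\qquad\text{for }|\phi-\phi^*|=O(m^{-1/2}).
\end{equation}

{\em Step 2: coverage.} Use Proposition \ref{Coupling}. By \eqref{linear} and the proof of Theorem \ref{Main}, $\K_N'-\hat\mu$ is, up to $o_P(\sigma)$,
\[
\big(\K^\circ-\mu(\phi^*)\big)-\nabla\mu(\phi^*)\cdot I(\phi^*)^{-1}\nabla\ell_N(\phi^*),
\]
with the gradient of $\ell_N$ computed from $\M^\circ$. Given $T$, the two terms are independent and asymptotically normal, and their variances sum to $\sigma^2$. This proves the first claim.

{\em Step 3: the posterior.} By Proposition \ref{Lik}, \eqref{integrand} and Lemma \ref{Far} integrated against the prior, the posterior of $\phi^U$ is within $o_P(1)$ of $N(\hat\phi,\hat I^{-1})$ in total variation.

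Let further observations from population $i$ arrive as a Poisson process of rate $T_i$. The first $t_iN_i$ of them take time $U_i\zeta_i'/\zeta_i$, where $\zeta_i'$ is a gamma variable of shape $t_iN_i$, equal to zero if $t_i=0$. The variables $\zeta_i,\zeta_i'$ are independent of the parameters and of the data. Since $m=o(N_i)$, we can choose $\delta_N=o(m^{-1/2})$ with $\delta_N\sqrt{N_i}\to\infty$ for all $i$. Define $t_i^\pm$ by $1+t_i^\pm=\max\{1,(1+t_i)(1\pm\delta_N)\}$. Let $Y^\pm$ be the number of unseen species that arrive in some population $i$ by time $U_it_i^\pm$. Then $Y^-\leq\K_N'\leq Y^+$ with posterior probability tending to one.

Condition on $\phi^U=\phi\in\Wc$ and on $\M_N$. If $\theta=0$, then $Y^\pm$ is Poisson with mean $\mu^\pm=\mu(\phi)(1+O(\delta_N))$. Reweighting by $e^{-b\cdot T}$, for fixed $b\in[0,\infty)^V$, leaves $Y^\pm$ Poisson and lowers its mean by at most $\int(1-e^{-b\cdot s})\,d\rho_\gamma=O(1)$. As $\mu^\pm\to\infty$, this changes its law by $o(1)$ in total variation. The approximation of $D_{\gamma,\theta}$ by such exponentials in Step 4 of Lemma \ref{Flat} gives the same conclusion after reweighting by $D_{\gamma,\theta}$, uniformly on $\Wc\times\Theta$ in probability.

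Thus, under the posterior, $Y^\pm$ is asymptotically a Poisson variable with mean $\mu(\phi)+o(\sigma)$, mixed over $\phi\sim N(\hat\phi,\hat I^{-1})$. By \eqref{linear}, both $(Y^\pm-\hat\mu)/\hat\sigma$ are asymptotically standard normal. The same follows for $\K_N'$.
\end{proof}

\section{Discussion and Final Remarks}\label{Sec:Final}

\subsection{Other Hierarchical Species Sampling Models}

The true concentrations entered the proofs only through a fixed density that is a function of $T$. Suppose that the weights at each vertex are instead obtained by reweighting the stable law by any probability density that is a function of $R_v$, as for normalized generalized gamma weights. Then the limit law of $\hat\gamma$ and the coverage statement in Theorem \ref{Unseen} hold unchanged. Levels with discount zero are not covered, since they have no stable representation.

\subsection{Open Problems}

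Our limits are taken under the model, with the measures $\Xi_v$ random. The analogue of \cite{FV22,BFN26} for fixed populations remains open. There the dependence between populations need not be nested logistic, and one would like to know when $\hat\gamma$ and $\hat\mu$ remain consistent. We have also kept the tree fixed and the parameter set compact. When the number of populations grows, a concentration shared by many vertices should become estimable, while the nuisance parameter $a$ has growing dimension. An extension of \eqref{factor} to that regime would be relevant to language models.

\end{document}
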